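# Asymptotic limits of linear system identification from bound-exploring data with an unknown disturbance bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lauricella and Fagiano [1] ask for estimates of the disturbance bound $\delta$, the order and the decay rate of a stable SISO system, and for guaranteed simulation error bounds, assuming that the data densely cover all possible finite trajectories. We determine what deterministic methods can achieve under this assumption, asymptotically and in the worst case, for open-loop inputs with a symmetric range. Without prior information on the system or its initial state, no method beats guessing $\delta$ in advance: the optimal errors over all simulation horizons are exactly the functions $|\delta-\delta^*|$, with $\delta^*$ constant. In the same setting, the best eventually valid error bound at a fixed horizon exceeds the optimal error by exactly $\delta$. For every prior class of systems, we characterize the system properties that can be estimated consistently. An order bound $o\ge2$, an exponential decay envelope, or a start from rest each makes the system and $\delta$ estimable. Even together, they make neither the order nor the decay rate estimable.

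## I. Problem formulation

Let $\mathcal S$ be the set of impulse responses $g=(g_1,g_2,\dots)$, $g_i=CA^{i-1}B$, of asymptotically stable, strictly proper SISO systems of finite order. The minimal order is $n$, and the decay rate $\rho$ is the largest modulus of a pole. The input $u$, output $z$, disturbance $d$ and measurement $y$ satisfy

$$z(k)=(g*u)(k)=\sum_{i\ge1}g_i\,u(k-i),\qquad y(k)=z(k)+d(k),\qquad k\in\mathbb Z. \tag{1}$$

We write $\|\cdot\|$ for the $\ell_1$ norm, $e_i$ for the unit impulse at lag $i$, $T_k(g)=\sum_{i\ge k}|g_i|$, and $x_+=\max\{x,0\}$.

**Assumption 1** (Bounded signals). For all $k\in\mathbb Z$, $|d(k)|\le\delta$ and $u(k)\in\mathbb U$. Here $\delta>0$, and $\mathbb U$ is compact with $\min\mathbb U=-1$ and $\max\mathbb U=1$. ∎

The bound $\delta$ is called $\bar d_0$ in [1]. Measurements start at $k=1$. Earlier inputs are not recorded, and they determine the initial state.

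**Assumption 2** (Bound-exploring data). For every $\ell$, each window of $\ell$ consecutive pairs $(u,y)$ that (1) can generate under Assumption 1 is approximated arbitrarily well by windows of the sequence $(u(k),y(k))_{k\ge1}$. ∎

This is Assumption 3 of [1], imposed for all horizons and model orders. A sequence $(u(k),y(k))_{k\ge1}$ obtained under both assumptions is a *$(g,\delta)$-record*. Its input must be *rich*, meaning that its windows are dense in $\mathbb U^\ell$ for every $\ell$. We fix an arbitrary rich input $u(1),u(2),\dots$ and use it in all records. Our lower bounds therefore hold for every open-loop experiment compatible with Assumption 2.

An *estimator* is any sequence of deterministic functions of the first $N$ samples, $N=1,2,\dots$ Prior information consists of nonempty sets $\mathcal G\subset\mathcal S$ and $I\subset(0,\infty)$ that contain $g$ and $\delta$. A quantity is *estimable* if some estimator converges to it on every $(g,\delta)$-record with $g\in\mathcal G$ and $\delta\in I$. For $g$ itself, convergence is in $\ell_1$.

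As in [1], a predictor of order $o$ and horizon $p$, with parameters $\theta=(\theta_y,\theta_u)$, is

$$\hat z(k+p)=\sum_{i=1}^{o}\theta_y^{(i)}y(k-i+1)+\sum_{i=1}^{p+o-1}\theta_u^{(i)}u(k+p-i).$$

Put $a^\theta=e_0-\sum_i\theta_y^{(i)}e_{p+i-1}$ and $b^\theta=-\sum_i\theta_u^{(i)}e_i$. Then $z-\hat z=(a^\theta*g+b^\theta)*u+(a^\theta-e_0)*d$. The worst-case error and its optimal value are therefore

$$\varepsilon_p(\theta)=\|a^\theta*g+b^\theta\|+\delta(\|a^\theta\|-1),\qquad \lambda_p(g,\delta)=\min_\theta\varepsilon_p(\theta). \tag{2}$$

Suppose the predictors come from iterating an ARX model with impulse response $\hat g$. The first $p$ entries of $a^\theta*g+b^\theta$ are then $g_i-\hat g_i$, so

$$\sup_{p\ge1}\varepsilon_p\ge\|\hat g-g\|, \tag{3}$$

with equality for finite impulse response (FIR) models. We use $\|\hat g-g\|$ to measure the simulation error over all horizons.

**Problem 1.** Under Assumptions 1–2, determine:

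a) which of $g$, $\delta$, $n$ and $\rho$ are estimable, depending on the prior information;

b) the smallest asymptotic simulation error, and the smallest valid error bound, that an estimator can achieve. ∎

Section II establishes these limits, and Section III gives explicit methods that attain them.

## II. Limits of Set Membership identification with an unknown bound

### A. Preliminary results

Terzi et al. [3] introduced a linear program (LP) that estimates $\lambda_p$ from dense data when $\delta$ is known. By Theorem 1 of [1], the same LP, run with a zero disturbance bound, tends to $\delta$ if first $N\to\infty$ and then $p\to\infty$, provided $o\ge n$. This is the basis of the procedures for $\delta$, $n$ and $\rho$ in [1]. Problem 1 of [1] assumes no order bound. The journal version [2] includes one in the problem, and adds infinite-horizon error bounds. An iterated limit does not yet define an estimator, and we study when it can be replaced by a limit in $N$ alone.

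For a known model structure and stochastic disturbances, consistent estimators of the bound are given in [4], and with rates in [5]. Without an exploration assumption and with $\delta$ known, Tse, Dahleh and Tsitsiklis [6] obtain an asymptotic $\ell_1$ error of at most $2\delta$ for stable systems. Their lower bounds come from different systems that produce the same infinite record. That argument gives nothing here, because an infinite record determines $(g,\delta)$; see (9).

Our lower bounds instead adapt the diagonal argument of Gold [7] and the locking sequences of Blum and Blum [8]. Theorem 3 is in the spirit of the identifiability criteria in [9], [10]. The case $\delta^*=0$ of Method I parallels the result of [11] that one can generate from a language without identifying it. The contributions here are the perturbations that obstruct identification of (1), the proof that there are no others, and the exact errors.

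For $a=(a_0,\dots,a_\ell)$ and $b=(b_1,\dots,b_\ell)$, define

$$s_N(a,b)=\max_{\ell<k\le N}|(a*y+b*u)(k)|,\qquad s_{g,\delta}(a,b)=\|a*g+b\|+\delta\|a\|, \tag{4}$$

with $s_N=0$ for $N\le\ell$. The next lemma is a form of the convergence results in [1], [3].

**Lemma 1.** On a $(g,\delta)$-record, $s_N$ increases to $s_{g,\delta}$. For each $\ell$ there are numbers $\omega_N\to0$ such that

$$(1-\omega_N)\,s_{g,\delta}\le s_N\le s_{g,\delta}\quad\text{on }\mathbb R^{2\ell+1}. \tag{5}$$

Moreover, $\sup_{k\ge1}|y(k)|=\limsup_{k\to\infty}|y(k)|=\|g\|+\delta$.

*Proof.* In the appendix.

### B. New results on the worst-case simulation error

**Definition 1** (Echoes). A *$K$-echo* is a finitely supported sequence, possibly zero, whose nonzero entries lie at lags that are at least $K$ and are pairwise at least $K$ apart. We write $g^j\rightsquigarrow g$ if $\sup_j\|g^j\|<\infty$ and there are $K_j$-echoes $S^j$ with $K_j\to\infty$ and $\|g^j-g-S^j\|\to0$. ∎

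The norm of $S^j$ need not tend to zero. Driven by unrecorded inputs, an echo can imitate part of the disturbance observed so far. Afterwards, the disturbance can imitate the echo.

**Lemma 2.** Let $g^j\rightsquigarrow g$ and $\delta_j=\delta-\|g^j-g\|$. Suppose that $\delta_j\ge\|g^j-g\|_\infty+c$ for all $j$ and some $c>0$. For each $j$, let $P_j$ be a property of finite data sets that holds for infinitely many $N$ on every $(g^j,\delta_j)$-record. Then there are a $(g,\delta)$-record and strictly increasing sequences $j_m$, $N_m$ such that its first $N_m$ samples have property $P_{j_m}$ for every $m$.

*Proof.* In the appendix.

For an estimator $\hat g_N$ of the impulse response, define

$$E(\delta)=\sup_{g\in\mathcal G}\ \sup_{(g,\delta)\text{-records}}\ \limsup_{N\to\infty}\|\hat g_N-g\|. \tag{6}$$

For an estimator $\hat\delta_N$ of the bound, define $E$ in the same way with $|\hat\delta_N-\delta|$.

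Call $\mathcal G$ *FIR-closed* if it is closed under adding finite impulse responses. Examples are $\mathcal S$ itself and the class of all systems with prescribed nonzero poles.

**Theorem 1.** Let Assumptions 1–2 hold, let $\mathcal G$ be FIR-closed, and let $I$ be arbitrary.

1) For every estimator of $g$, and for every estimator of $\delta$, there is a constant $\delta^*\ge0$ such that $E(\delta)\ge|\delta-\delta^*|$ for all $\delta\in I$.

2) For every $\delta^*\ge0$, Method I of Section III returns FIR models with $E(\delta)\le|\delta-\delta^*|$ for all $\delta>0$.

*Proof.* In the appendix.

**Remark 1** (Optimality of guessing). In the sense of (6), every estimator of $\delta$ is matched or beaten, at all values of $\delta$ at once, by a constant that ignores the data. For $I=(0,\infty)$, the least $C$ for which a model estimator achieves $E(\delta)\le C\delta$ is $C=1$. For $I=[\delta_-,\delta_+]$, the least value of $\sup_I E$ is $(\delta_+-\delta_-)/2$. By (3), the theorem also holds for ARX models of unrestricted order with the criterion $\sup_p\varepsilon_p$. ∎

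At a fixed horizon the optimal predictor can be learned, but its error cannot be certified. Consider estimators that return a predictor $\theta_N$ and a bound $\tau_N$. Call such an estimator *valid* if, on every record allowed by the prior information, $\tau_N\ge\varepsilon_p(\theta_N)$ for all sufficiently large $N$.

**Theorem 2.** Let Assumptions 1–2 hold, let $\mathcal G$ be FIR-closed, and let $I=(0,\infty)$. Fix $p$ and $o$.

1) For every valid estimator, every $g\in\mathcal G$ and every $\delta>0$,
$$\sup_{(g,\delta)\text{-records}}\ \limsup_{N\to\infty}\tau_N\ \ge\ \lambda_p(g,\delta)+\delta.$$

2) Let $\theta_N$ minimize $s_N(a^\theta,b^\theta)$, and let $\tau_N$ be the minimum. This estimator is valid. On every record, $\varepsilon_p(\theta_N)\to\lambda_p$ and $\tau_N\to\lambda_p+\delta$.

*Proof.* In the appendix.

The estimator in claim 2) is the LP of [1], [3] with the disturbance bound set to zero. In this setting, subtracting an estimate of $\delta$ from its value either destroys validity or gains nothing in the worst case.

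**Remark 2** (Vanishing bounds). Let $I=(0,\infty)$, and let $\mathcal G$ be any class containing systems $g$ and $g^j\ne g$ with $\|g^j-g\|\to0$. Then no estimator achieves, on all records, both $\tau_N\to0$ and $\|\hat g_N-g\|\le\tau_N$ for large $N$. Otherwise, apply Lemma 2 with $\delta=1$, large $j$, and the property $\|\hat g_N-g^j\|\le\tau_N<\|g^j-g\|/2$. This gives a $(g,1)$-record on which $\|\hat g_N-g\|>\tau_N$ infinitely often. ∎

### C. Estimability of disturbance bound, system order, and decay rate

The next theorem shows that echoes are the only obstruction, whatever the prior class. Call $\mathcal G$ *echo-free* if $g^j\rightsquigarrow g$, with $g^j,g\in\mathcal G$, implies $\|g^j-g\|\to0$.

**Theorem 3.** Let Assumptions 1–2 hold, let $\mathcal G$ be arbitrary, and let $I=(0,\infty)$.

1) A function $f$ from $\mathcal G$ to a metric space is estimable if and only if $f(g^j)\to f(g)$ whenever $g^j\rightsquigarrow g$ in $\mathcal G$.

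2) The following are equivalent: $g$ is estimable; $\delta$ is estimable; $\mathcal G$ is echo-free.

*Proof.* In the appendix.

Although the initial transient vanishes, information on the initial state changes the answer.

**Assumption 3** (Quiet start). For $k\le0$, the measured system satisfies $|u(k)|\le\kappa$ in place of $u(k)\in\mathbb U$, where $\kappa\in[0,1)$ is known. The windows to be covered in Assumption 2 are unchanged. ∎

A system initially at rest has $\kappa=0$. Assumption 3 is in force only where stated.

**Theorem 4.** Let Assumptions 1–3 hold, let $\mathcal G$ be arbitrary, and let $I=(0,\infty)$.

1) Method II of Section III converges to $g$ and $\delta$ on every record.

2) A function from $\mathcal G$ to a metric space is estimable if and only if it is continuous in the $\ell_1$ norm.

*Proof.* In the appendix.

Information on the order gives an explicit estimator of $\delta$, and conversely. Procedure 1 uses the inequality $|a*y+b*u|\le\delta\|a\|$ for exact models, which is familiar from bounded errors-in-variables estimation [12].

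> **Procedure 1. Estimation of $\delta$ or $n$**
>
> 1) For $m\ge0$, compute
> $$\mu_N(m)=\min\{s_N(a,b):\ a\in\mathbb R^{m+1},\ b\in\mathbb R^m,\ \|a\|=1\}. \tag{7}$$
> This takes one LP for each sign pattern of $a$.
> 2) If a bound $o\ge n$ is known, set $\hat\delta_N=\mu_N(o)$.
> 3) If $\delta$ is known, let $\hat n_N$ be the least $m$ with $\mu_N(m)\le\delta$.

**Corollary 1.** Under Assumptions 1–2:

1) In the respective cases of Procedure 1, $\hat\delta_N\to\delta$, and $\hat n_N=n$ for all large $N$.

2) For $\mathcal G=\{g\in\mathcal S:|g_i|\le w_i\ \forall i\}$ and $I=(0,\infty)$, the quantities $g$ and $\delta$ are estimable if and only if $\sum_iw_i<\infty$.

3) Estimability is as listed in Table I, where $I=(0,\infty)$ except in the last row.

**Table I.** Estimable quantities.

| Prior information | $g$ and $\delta$ | $n$ | $\rho$ |
|---|---|---|---|
| None | no | no | no |
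| Exact $\rho\in(0,1)$ | no | no | known |
| One or more of: order bound $o\ge2$; envelope $w_i=Lr^i$ with $L>0$, $0<r<1$; quiet start | yes | no | no |
| Exact $n\ge1$ | yes | known | yes |
| Exact $\delta$ | yes | yes | yes |

*Proof.* In the appendix.

**Remark 3** (On the order test of [1]). That test is motivated by the statement that $\lambda_p$ has a positive limit as $p\to\infty$ when $o<n$ [1, Remark 3]. This statement does not hold. Taking $\theta_y=0$ and $\theta_u^{(i)}=g_i$ in (2) gives $\lambda_p\le T_{p+o}(g)\to0$ for every $o$. By the third row of Table I, no other test is consistent either, even when an order bound $o\ge2$ is available. ∎

## III. Identification methods that attain the limits

### A. Estimates of the impulse response coefficients

Let $Y_N=\max_{1\le k\le N}|y(k)|$. For $i<N$, define

$$\tilde g_{N,i}=\tfrac12\max_{i<k\le N}|y(k)+Y_Nu(k-i)|-\tfrac12\max_{i<k\le N}|y(k)-Y_Nu(k-i)|, \tag{8}$$

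and put $\tilde g_{N,i}=0$ for $i\ge N$. Let $Y=\|g\|+\delta$. Replacing $Y_N$ by $Y$ changes each maximum by at most $|Y_N-Y|$. Since $Y>|g_i|$, Lemma 1 gives

$$Y_N\to Y,\qquad \tilde g_{N,i}\to\tfrac12\big(|g_i+Y|-|g_i-Y|\big)=g_i. \tag{9}$$

Each coefficient is thus estimable. The difficulty is to decide how many coefficients to keep. Both methods below do so in $O(N^2)$ operations.

### B. Method I - truncate according to a guessed disturbance bound

Given $\delta^*\ge0$, put $\beta_N=(Y_N-\delta^*)_+$. Keep the coefficients in order until their $\ell_1$ norm reaches $\beta_N$:

$$\hat g_{N,i}=\operatorname{sign}(\tilde g_{N,i})\,\min\Big\{|\tilde g_{N,i}|,\ \Big(\beta_N-\sum_{l<i}|\tilde g_{N,l}|\Big)_+\Big\}. \tag{10}$$

### C. Method II - truncate according to the times of the output peaks

Under Assumption 3, the coefficients at lags $i\ge k$ multiply inputs of size at most $\kappa$ in $y(k)$. Hence

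$$(1-\kappa)\,T_k(g)\le Y-|y(k)|,\qquad k\ge1. \tag{11}$$

An output close to the peak at time $k$ thus bounds the whole tail from lag $k$ onward. Let $m_N$ be the largest $m\in\{0,\dots,N-1\}$ such that

$$(1-\kappa)\sum_{i=k}^{m}|\tilde g_{N,i}|\le Y_N-|y(k)|+\frac1k,\qquad k=1,\dots,m. \tag{12}$$

Method II returns $\hat g_N=(\tilde g_{N,1},\dots,\tilde g_{N,m_N},0,\dots)$ and $\hat\delta_N=Y_N-\|\hat g_N\|$.

## IV. Example

The case study of [1] has a third-order system $g$, the input set $\mathbb U=\{-1,0,1\}$, the bound $\delta=0.1$, and 1500 samples. Suppose that $|d(k)|<0.1$ on these samples, and continue the input to a rich one. Let

$$g'=g+0.0005\sum_{l=1}^{198}e_{lK}.$$

This system has the same nonzero poles as $g$, and $\|g'-g\|=0.099$. For large $K$, Steps 2–4 in the proof of Lemma 2 extend the 1500 samples to a $(g',0.001)$-record that also remains compatible with $(g,0.1)$ forever.

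An estimator that is correct on this record eventually reports a bound near $0.001$. From that moment the disturbance can resume exploring $[-0.1,0.1]$, and the construction can be repeated with a larger $K$.

Such disturbances depend on the input and on the estimator. The numerical results of [1] use random noise, and are not contradicted. What the example shows is that their accuracy does not follow from dense coverage alone.

## V. Conclusions

For FIR-closed classes with an unknown initial state, the optimal worst-case asymptotic simulation error from bound-exploring data equals the error of a prior guess of the disturbance bound. When that bound is entirely unknown, valid error bounds at a fixed horizon lose exactly $\delta$ in the worst case. For any prior class, continuity along echoes decides which system properties are estimable, and a quiet start reduces this condition to ordinary continuity. The results are asymptotic, since Assumption 2 specifies no rate. Feedback experiments and stochastic disturbance models are not covered.

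## Appendix

We use an elementary case of the Brezis–Lieb lemma [13]. If $f,h^N\in\ell_1$ and $h^N\to0$ entrywise, then

$$\|f+h^N\|=\|f\|+\|h^N\|+o(1). \tag{13}$$

This follows by dominated convergence, because $\big||f_i+h_i^N|-|h_i^N|\big|\le|f_i|$.

### Proof of Lemma 1

We have $a*y+b*u=(a*g+b)*u+a*d$, whose magnitude is at most $s_{g,\delta}(a,b)$. Inputs $\pm1$ and disturbances $\pm\delta$ with matching signs attain this value. The expression depends continuously on a window of length $\ell+1$, so Assumption 2 gives $s_N\uparrow s_{g,\delta}$.

Since $\delta>0$, the function $s_{g,\delta}$ is a norm on $\mathbb R^{2\ell+1}$. Dini's theorem on its unit sphere, together with homogeneity, gives (5).

Finally, $|y(k)|\le\|g\|+\delta$, and possible windows of every length end with the output $\|g\|+\delta$. This value is therefore approached at arbitrarily late times.

The proof also applies under Assumption 3, because it uses only $|u(k)|\le1$ for the unrecorded inputs. ∎

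### Proof of Lemma 2

**Step 1: enforcing Assumption 2.** For each $\ell$, fix a countable dense subset of $(\mathbb U\times(-\delta,\delta))^\ell$. A *$\delta$-test* consists of a word from one of these subsets and a positive rational tolerance. The pair $(u,d)$ passes the test if one of its windows at positive times is within the tolerance of the word. There are countably many tests.

Passing all of them implies Assumption 2. Indeed, to approximate a possible $(u,y)$-window of length $\ell$, approximate the last $\ell+M$ input and disturbance values that generated it. The earlier inputs change each output by at most $2T_M(g)$, which tends to zero as $M\to\infty$.

A rich input approximates every word at arbitrarily late times, since every word is a suffix of arbitrarily long ones. Any finite disturbance sequence can therefore be extended to pass a given test: append zeros, and then place the disturbance word at a late approximate occurrence of the input word. Repeating this passes all tests. If $0\le t(k)<\delta$ and $t(k)\to0$, sufficiently late occurrences also keep $|d(k)|<\delta-t(k)$ on the extension.

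**Step 2: choosing an alternative system.** Fix any admissible inputs $u(k)$ for $k\le0$. We build $d$ in stages, keeping $|d(k)|<\delta$ and setting $y=g*u+d$.

At stage $m$, first extend $d$ to pass the $m$-th $\delta$-test. It is now defined on $1,\dots,Q$, and $|d(k)|\le\delta-\eta$ there for some $\eta>0$.

Let $S^j$ and $K_j$ be as in Definition 1, and let $R^j=g^j-g-S^j$. Choose $j=j_m>j_{m-1}$ so large that $K_j>Q$ and

$$2\|R^j\|+2T_{K_j-Q}(g)<\min\{c,\eta\}. \tag{14}$$

We drop the index $j$ from $S$, $R$ and $K$.

**Step 3: explaining the existing data.** The times $k-i$, with $1\le k\le Q$ and $i\in\operatorname{supp}S$, are negative. They are also distinct, because $K>Q$. Let $v$ equal $u$ at all other times. For each $k\le Q$ separately, choose $v(k-i)\in\{-1,1\}$, $i\in\operatorname{supp}S$, so that $(S*v)(k)$ is as close as possible to $d(k)$.

Flipping the signs one at a time moves this sum from $-\|S\|$ to $\|S\|$ in steps of at most $2\|S\|_\infty$. Hence

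$$|d(k)-(S*v)(k)|\le\max\{\|S\|_\infty,\ \delta-\eta-\|S\|\}\le\delta_j-\min\{c,\eta\}+\|R\|. \tag{15}$$

The second inequality uses $\|S\|_\infty\le\delta_j-c+\|R\|$ and $\|S\|\ge\delta-\delta_j-\|R\|$.

For $k\ge1$, put $t(k)=|(g*(v-u))(k)|$. The inputs $v$ and $u$ differ only at times up to $Q-K$, so $t(k)\le2T_{k+K-Q}(g)$. In particular, $t(k)<\delta_j$ and $t(k)\to0$. For $1\le k\le Q$, define

$$d'(k)=y(k)-(g^j*v)(k)=d(k)-(S*v)(k)-(R*v)(k)-(g*(v-u))(k).$$

By (14) and (15), $|d'(k)|<\delta_j$.

**Step 4: following the alternative.** By Step 1, extend $d'$ to pass all $\delta_j$-tests, with $|d'(k)|<\delta_j-t(k)$ for $k>Q$. Then $y'=g^j*v+d'$ gives a $(g^j,\delta_j)$-record with the prescribed input, and it agrees with $y$ on $1,\dots,Q$.

Choose $N_m>Q$ at which this record has property $P_j$. For $Q<k\le N_m$, set $d(k)=y'(k)-(g*u)(k)$. Then

$$|d(k)|\le\|g^j-g\|+t(k)+|d'(k)|<\|g^j-g\|+\delta_j=\delta.$$

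Thus $y=y'$ on $1,\dots,N_m$, which completes stage $m$. The final disturbance passes all $\delta$-tests, so it gives the required $(g,\delta)$-record.

If $\|g^j-g\|\to0$, we can take $S^j=0$ and $v=u$, with zero inputs for $k\le0$. In that case the lemma also holds under Assumption 3. ∎

### Proof of Theorem 1

**Proof of claim 1).** If $E$ is infinite on all of $I$, take $\delta^*=0$. Otherwise, we first show that

$$\delta-\delta'\le E(\delta)+E(\delta')\qquad\text{for all }\delta,\delta'\in I. \tag{16}$$

We may assume that $\delta>\delta'$ and $E(\delta')<\infty$. Choose an integer $J$ with $(\delta-\delta')/J<\delta'$, and put

$$g^j=g+S^j,\qquad S^j=\frac{\delta-\delta'}{J}\sum_{l=1}^{J}e_{lj}, \tag{17}$$

where $g\in\mathcal G$ is arbitrary. Then $g^j\in\mathcal G$, the sequence $S^j$ is a $j$-echo, and Lemma 2 applies with $\delta_j=\delta'$.

Let $P_j$ be the property $\|\hat g_N-g^j\|\le E(\delta')+1/j$. On the resulting $(g,\delta)$-record,

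$$\|\hat g_{N_m}-g\|\ge\delta-\delta'-E(\delta')-1/j_m,$$

which proves (16). For an estimator of $\delta$, use $|\hat\delta_N-\delta'|\le E(\delta')+1/j$ instead.

Now set $\delta^*=\big(\sup_{\delta\in I}(\delta-E(\delta))\big)_+$. By (16), $\delta^*\le\delta'+E(\delta')$ for every $\delta'\in I$, so $\delta^*$ is finite. Thus $\delta-E(\delta)\le\delta^*\le\delta+E(\delta)$ on $I$.

**Proof of claim 2).** By (9), $\beta_N\to\beta=(\|g\|+\delta-\delta^*)_+$. Each entry of (10) is a continuous function of finitely many arguments. Hence $\hat g_N$ converges entrywise to the sequence $g^\circ$ obtained by applying (10) to $g$ and $\beta$. This sequence satisfies

$$\|g^\circ\|=\min\{\beta,\|g\|\},\qquad\|g-g^\circ\|=\|g\|-\|g^\circ\|.$$

Since $\|\hat g_N\|\le\beta_N$, identity (13) gives $\limsup\|\hat g_N-g^\circ\|\le\beta-\|g^\circ\|$. Therefore

$$\limsup_N\|\hat g_N-g\|\le\beta+\|g\|-2\min\{\beta,\|g\|\}=\big|\beta-\|g\|\big|\le|\delta-\delta^*|.$$

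The argument remains valid for data-dependent guesses that converge to $\delta^*$. ∎

### Proof of Theorem 2

Let $\ell=p+o-1$. By (2) and (4), $s_{g,\delta}(a^\theta,b^\theta)=\varepsilon_p(\theta)+\delta$.

**Proof of claim 1).** Fix $0<\delta'<\delta$ and take $g^j$ from (17), with $j>\ell$. The sequence $a*S^j$ consists of disjoint scaled copies of $a$. It has norm $(\delta-\delta')\|a\|$ and vanishes at lags below $j$. Also, $T_j(a*g+b)\le\|a\|\,T_{j-\ell}(g)$. It follows that

$$s_{g^j,\delta'}(a,b)\ge s_{g,\delta}(a,b)-2\|a\|\,T_{j-\ell}(g)\ge\Big(1-\frac{2T_{j-\ell}(g)}{\delta}\Big)s_{g,\delta}(a,b).$$

Minimizing over $\theta$ gives $\liminf_j\lambda_p(g^j,\delta')\ge\lambda_p(g,\delta)+\delta-\delta'$.

By validity, $\tau_N\ge\lambda_p(g^j,\delta')$ holds eventually on every $(g^j,\delta')$-record. With this property, Lemma 2 yields a $(g,\delta)$-record on which $\limsup\tau_N\ge\lambda_p(g,\delta)+\delta-\delta'$. Let $\delta'\downarrow0$.

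**Proof of claim 2).** The LP is feasible and bounded below, so $\theta_N$ exists. By (5), for large $N$,

$$(1-\omega_N)(\lambda_p+\delta)\le(1-\omega_N)(\varepsilon_p(\theta_N)+\delta)\le\tau_N\le\lambda_p+\delta.$$

Both limits follow. Their difference is $\delta>0$, so the estimator is valid. ∎

### Proof of Theorem 3

**A minimum-distance estimator.** Enumerate the rational pairs $(a,b)$ of all lengths as $(a^l,b^l)$, $l\ge1$, and put

$$D_N(h,\nu)=\sum_{l\ge1}2^{-l}\min\big\{1,\ |s_{h,\nu}(a^l,b^l)-s_N(a^l,b^l)|\big\}.$$

Choose $(\hat g_N,\hat\delta_N)\in\mathcal G\times(0,\infty)$ at which $D_N$ is within $1/N$ of its infimum. We show that, on every $(g,\delta)$-record with $g\in\mathcal G$,

$$\hat g_N\rightsquigarrow g,\qquad\|\hat g_N-g\|+\hat\delta_N\to\delta. \tag{18}$$

Lemma 1 gives $D_N(g,\delta)\to0$. Hence $D_N(\hat g_N,\hat\delta_N)\to0$, and

$$s_{\hat g_N,\hat\delta_N}(a,b)\to s_{g,\delta}(a,b)\quad\text{for every rational pair }(a,b). \tag{19}$$

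The pair $(e_0,0)$ shows that $\|\hat g_N\|$ is bounded. Take a rational $t$ larger than $\|g\|$ and all $\|\hat g_N\|$. Subtracting (19) for the pairs $(e_0,te_i)$ and $(e_0,-te_i)$ gives $\hat g_{N,i}\to g_i$. Thus $\Delta^N=\hat g_N-g$ tends to zero entrywise. By (13) and (19), for every rational $a$,

$$\|a*\Delta^N\|=(\delta-\hat\delta_N)\|a\|+o(1). \tag{20}$$

The choice $a=e_0$ proves the second part of (18).

For $m\ge1$, let $O_m(\Delta)=\sum_i\min\{|\Delta_i|,|\Delta_{i+m}|\}$. Summing the identity $|x+x'|+|x-x'|=2|x|+2|x'|-2\min\{|x|,|x'|\}$ gives

$$\|(e_0+e_m)*\Delta\|+\|(e_0-e_m)*\Delta\|=4\|\Delta\|-2O_m(\Delta).$$

Applying (20) with $a=e_0\pm e_m$ and $a=e_0$, we obtain $O_m(\Delta^N)\to0$ for each $m$.

Fix $K$. Keep an index $i\ge K$ if $|\Delta^N_i|>|\Delta^N_{i'}|$ whenever $0<|i-i'|<K$, and discard all other indices. The kept indices are at least $K$ apart. For a discarded $i\ge K$, the value $|\Delta_i^N|$ equals a term $\min\{|\Delta^N_i|,|\Delta^N_{i'}|\}$ of some $O_m(\Delta^N)$ with $m<K$. Each such term is used at most twice. The discarded entries therefore have norm at most

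$$\sum_{i<K}|\Delta_i^N|+2\sum_{m=1}^{K-1}O_m(\Delta^N),$$

which tends to zero.

Truncating the kept entries shows that the distance from $\Delta^N$ to the set of $K$-echoes tends to zero. This holds for each $K$. Letting $K$ grow slowly enough with $N$ proves $\hat g_N\rightsquigarrow g$.

**Proof of claim 1).** If $f$ has the stated continuity, then $f(\hat g_N)\to f(g)$ by (18).

Otherwise, after passing to a subsequence, there are $g^j\rightsquigarrow g$ in $\mathcal G$ and $\epsilon>0$ with $\operatorname{dist}(f(g^j),f(g))\ge\epsilon$ for all $j$. Lemma 2 applies with $\delta=1+2\sup_j\|g^j-g\|$ and $c=1$. If $\hat f_N$ converged correctly on all records, we could take $P_j$ to be $\operatorname{dist}(\hat f_N,f(g^j))<\epsilon/2$. On the resulting $(g,\delta)$-record, $\operatorname{dist}(\hat f_N,f(g))>\epsilon/2$ infinitely often, a contradiction.

**Proof of claim 2).** If $\mathcal G$ is echo-free, (18) gives $\hat g_N\to g$ and $\hat\delta_N\to\delta$.

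Otherwise, there are $g^j\rightsquigarrow g$ in $\mathcal G$ with $\|g^j-g\|\ge\epsilon>0$. Then $g$ is not estimable, by claim 1). Since $\delta-\delta_j\ge\epsilon$, the same argument with the property $|\hat\delta_N-\delta_j|<\epsilon/2$ shows that $\delta$ is not estimable. ∎

### Proof of Theorem 4

**Proof of claim 1).** By (9), (11) and the slack $1/k$, each fixed $m$ satisfies (12) for large $N$. Hence $m_N\to\infty$, and $\hat g_N\to g$ entrywise. For each fixed $k$, (12) then gives

$$\limsup_N\|\hat g_N-g\|\le T_k(g)+\frac{Y-|y(k)|+1/k}{1-\kappa}.$$

By Lemma 1, the right side tends to zero along a sequence $k\to\infty$. Thus $\hat g_N\to g$, and $\hat\delta_N\to Y-\|g\|=\delta$.

**Proof of claim 2).** Suppose $f$ is continuous. Choose $h^N\in\mathcal G$ whose distance from $\hat g_N$ is within $1/N$ of the infimum. Then $h^N\to g$, so $f(h^N)\to f(g)$.

If $f$ is discontinuous, repeat the necessity argument of Theorem 3 with a sequence $g^j\to g$ in norm. Lemma 2 holds for such sequences under Assumption 3, as noted at the end of its proof. ∎

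### Proof of Corollary 1

**Proof of claim 1).** By Lemma 1, $\mu_N(m)$ increases to $\delta+\min_{\|a\|=1,\,b}\|a*g+b\|$. The minimum is attained because $s_{g,\delta}$ is a norm. It vanishes exactly when $\sum_ig_i\zeta^i$ is a ratio of polynomials in $\zeta$ of degree at most $m$, that is, when $n\le m$.

So for $m\ge n$ we have $\mu_N(m)\le\delta$ and $\mu_N(m)\to\delta$. For each of the finitely many $m<n$, we have $\mu_N(m)>\delta$ eventually.

**Proof of claim 2).** The relation $g^j\rightsquigarrow g$ implies entrywise convergence. If $w$ is summable, dominated convergence then shows that $\mathcal G$ is echo-free.

If $w$ is not summable, then for every $K$ its sum diverges along some residue class modulo $K$. Hence $\mathcal G$ contains a $K$-echo $S^K$ of norm 1. Since $S^K\rightsquigarrow0$, the class is not echo-free. In both cases, Theorem 3 gives the claim.

**Proof of claim 3).** The classes in the first two rows are FIR-closed, so Theorem 1 gives their entries for $g$ and $\delta$.

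With an order bound, or the exact order, Procedure 1 estimates $\delta$, and Method I with the guesses $\hat\delta_N$ estimates $g$. With $\delta$ known, use Method I with $\delta^*=\delta$, and Procedure 1 for $n$. The envelope is covered by claim 2), and the quiet start by Theorem 4.

For a system of order exactly $n\ge1$, the Hankel matrix $[g_{i+l-1}]_{i,l=1}^n$ is nonsingular. The coefficients of the characteristic polynomial solve a linear system with this matrix, so they and $\rho$ depend continuously on $g_1,\dots,g_{2n}$. By (9), $\rho$ is thus estimable whenever $n$ is known or estimable. For $n=0$ we set $\rho=0$.

It remains to prove the negative entries for $n$ and $\rho$. Take

$$g_i=\frac L2\Big(\frac r2\Big)^i,\qquad g^j_i=g_i+\frac{L}{2j}\,r^i.$$

These systems respect the envelope and the order bound, and $\|g^j-g\|\to0$. However, $(n,\rho)=(2,r)$ for $g^j$, while $(n,\rho)=(1,r/2)$ for $g$. Theorems 3 and 4 give the entries in the first and third rows. For the second row, use $g_i=\rho^i$ and $g^j_i=\rho^i+(\rho/2)^i/j$. ∎
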